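\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{cited}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{algR}{Algorithm R}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\pto}{\overset{p}{\to}}

\title{Shortest Confidence Intervals in Difference-in-Differences with Few Treated Units and Arbitrary Spatial Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study confidence sets for the average treatment effect in Difference-in-Differences (DID) designs with few treated units whose errors may be dependent in any way. Alvarez and Ferman obtain conservative intervals for this problem from worst-case quantile bounds. Under their assumptions, we show that the minimax expected length over all confidence sets equals the length needed, at a least favorable joint distribution, by an oracle who knows that distribution. When the error density has monotone tails and the significance level is not too large, we compute this length for any number of treated units and any heteroskedasticity. It is attained by an explicit interval that uses one uniform random draw, and that is shorter than intervals based even on the sharp quantile bounds. With normal marginals and three or more treated units, the 95\% half-length falls from the 2.34 standard deviations of Alvarez and Ferman to 2.06 or less.
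\end{abstract}

\section{Introduction}

With few treated units, the DID estimator is inconsistent, and inference has to borrow the distribution of the errors from the control units. Conley and Taber (2011) and Ferman and Pinto (2019) show how to do this when units are independent. Alvarez, Ferman and W\"uthrich (2025) survey the literature that followed.

We focus on the setting of Alvarez and Ferman (2020), henceforth AF, where errors are spatially correlated and no distance metric is available. The controls then reveal the marginal distribution of each treated error, but not their joint distribution. The main assumption-free result of AF (their Proposition 5.1, for Method 1) is that an interval built from a union bound and an expected-shortfall bound is asymptotically conservative under any dependence among the treated. Their Methods 2--4 shorten the interval by restricting this dependence. Method 1 can also be refined with the convolution bounds of Blanchet, Lam, Liu and Wang (2025), henceforth BLLW. These are the exact worst-case quantiles when the density has monotone tails, so they are the limit of what quantile bounds can deliver. We show that valid intervals can be substantially shorter, and we find how short they can be.

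We start with a characterization that needs nothing beyond the assumptions of AF (Proposition \ref{prop_minimax}). For each joint distribution of the treated errors, take the shortest set that contains their average with probability $1-\tau$. The largest of these lengths is the minimax expected length. No valid confidence set improves on it, whatever statistic it uses, and valid sets computed from the data come arbitrarily close to it.

We then construct an explicit interval by randomizing the critical values (Proposition \ref{prop_valid}). Its expected length is given by the same minimization as the convolution bound, except that one of the tail probabilities counts only half toward the significance level. Our central result is that this is exactly the minimax length under a tail condition, for every number of treated units and all error scales (Proposition \ref{prop_opt}). The condition holds for normal, logistic, Laplace and Student $t_3$ errors at all levels $\tau\le0.10$. With two or more treated units and a regular density, the interval is strictly shorter than the one based on convolution bounds. With symmetric log-concave errors it is also strictly shorter than Method 2 of AF, which assumes positive dependence (Proposition \ref{prop_compare}).

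It is known that randomization can increase power under arbitrary dependence. See the randomized Markov inequality of Ramdas and Manole (2023), the randomized test of Wang (2024, Proposition 4.5), and the $p$-value merging rules of Xu and Ramdas (2023) and Gasparin, Wang and Ramdas (2025). Our coverage inequality applies that idea to the truncation used in the bounds of Embrechts and Puccetti (2006) and BLLW. What is new, to our knowledge, is the optimal length and the matching lower bound over all confidence sets. To prove the lower bound, we add a fictitious unit with a uniform error, apply the sharpness theorem of BLLW to the enlarged set of units, and pass from intervals to arbitrary sets by rearrangement.

\section{Setting}

We follow AF. Units $s=1,\dots,N_1$ are treated after period $t^*$, and a set $\mathcal I_0$ of $N_0$ units is never treated. Outcomes are
\[
Y_{st}=\theta_s+\gamma_t+d_{st}\alpha_{st}+\eta_{st},
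\]
where $d_{st}$ indicates treatment and the effects $\alpha_{st}$ are fixed and unrestricted. Let $D_s$ and $W_s$ be the post-treatment average minus the pre-treatment average of $Y_{st}$ and of $\eta_{st}$. Let $\bar D_0$ and $\bar W_0$ be their means over the controls. Write $\alpha_s$ for the post-treatment average of $\alpha_{st}$. The target is $\alpha=N_1^{-1}\sum_{s=1}^{N_1}\alpha_s$. Limits are taken as $N_0\to\infty$, with $N_1$ fixed unless stated otherwise.

\begin{assumption}\label{as_base}
(i) $W_s=h_s\xi_s$, where the constants $h_s$ satisfy $h_s\ge\underline h>0$ and every $\xi_s$ has the same distribution $F$, with mean zero and density $f$; (ii) $\bar W_0\pto0$ and $N_0^{-1}\sum_{s\in\mathcal I_0}\mathbf 1\{\xi_s\le x\}\pto F(x)$ for all $x$; (iii) there are estimators with $\max_s|\hat h_s-h_s|\pto0$, the maximum being over all units.
\end{assumption}

These conditions are contained in Assumptions 2.1 and 4.1 of AF. Set $w_s=h_s/N_1$ and $\bar w=\sum_sw_s$. Here and below, unmarked sums over $s$ run over the treated units. The DID estimator is
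\begin{equation}\label{eq_did}
\hat\alpha=\frac1{N_1}\sum_sD_s-\bar D_0=\alpha+S-\bar W_0,\qquad S=\sum_sw_s\xi_s .
\end{equation}

Let $\mathcal H$ be the set of distributions on $\R^{N_1}$ with all marginals equal to $F$. The law of $(\xi_1,\dots,\xi_{N_1})$ may be any $H\in\mathcal H$, and may change with $N_0$. Dependence between treated and control units is also allowed.

Fix $\tau\in(0,1/2)$. A confidence set $C$ may depend on the data and on random numbers drawn independently of everything else. Its length $|C|$ is its Lebesgue measure. We call it \emph{valid} if $\liminf\Pp(\alpha\in C)\ge1-\tau$. Let $\hat F$ be the empirical distribution of the normalized residuals $\hat\xi_s=(D_s-\bar D_0)/\hat h_s$, $s\in\mathcal I_0$. A hat on a function of $(F,h)$ denotes its value at $(\hat F,\hat h)$.

\section{Inference with quantile bounds}

We first review existing intervals. Let $\xi\sim F$, and let $q^+(u)$ and $q^-(u)$ be the $(1-u)$-quantiles of $\xi$ and $-\xi$. At $u=0$ they are the upper ends of the supports. Let $\ES^\pm(t)=\int_0^1q^\pm(tu)\,du$ be the expected shortfalls. Method 1 of AF has population length
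\[
\ell^{M1}=\bar w\sum_{\pm}\min\big\{q^\pm(\tau/(2N_1)),\ \ES^\pm(\tau/2)\big\}.
\]

For a nonnegative vector $\beta=(\beta_0,\beta_1,\dots,\beta_{N_1})$ and a pair $\bb=(\beta^+,\beta^-)$ of such vectors, define
\[
r^\pm(\beta)=\sum_sw_s\int_0^1q^\pm(\beta_s+\beta_0u)\,du,\qquad L(\bb)=r^+(\beta^+)+r^-(\beta^-).
\]
The convolution bound states that $\Pp(\pm S>r^\pm(\beta))\le\beta_0+\sum_s\beta_s$ for all $H\in\mathcal H$. The best interval it yields has length
\begin{equation}\label{eq_cb}
\ell^{CB}=\inf\Big\{L(\bb):\ \sum_\pm\Big(\beta_0^\pm+\sum_s\beta_s^\pm\Big)\le\tau\Big\}.
\end{equation}
Method 1 corresponds to particular choices of $\bb$, so $\ell^{CB}\le\ell^{M1}$. For $N_1=2$, the choices with $\beta_0=0$ give the bound of Makarov (1982), which AF also consider.

Building on Wang and Wang (2016) and Jakobsons, Han and Wang (2016), BLLW prove that their bound is sharp for monotone densities. We use this in the following form (their Theorem 2(ii) and Proposition 3 at level zero, numbered as in the arXiv version of March 2021).

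\begin{cited}[BLLW]
Let $\mu_1,\dots,\mu_k$ be distributions with quantile functions $Q_1,\dots,Q_k$, each having a nonincreasing density to the right of the lower end of its support. There exist random variables $X_i\sim\mu_i$ such that, almost surely,
\[
\sum_{i=1}^kX_i\ge\inf\Big\{\sum_{i=1}^k\int_0^1Q_i(1-\rho_i-\rho_0u)\,du:\ \rho_0>0,\ \rho_i\ge0,\ \sum_{i=0}^k\rho_i=1\Big\}.
\]
\end{cited}

\section{The shortest attainable length}

A researcher who knew $H$ could report $\hat\alpha-A$, with $A$ a shortest set containing $S$ with probability $1-\tau$. Define
\[
\ell(H)=\inf\{|A|:\ A\text{ Borel},\ \Pp_H(S\in A)\ge1-\tau\},\qquad \ell^\circ=\sup_{H\in\mathcal H}\ell(H).
\]

For the lower bound we only require validity on a small submodel $\mathcal P(H)$. In it, $F$ and $h$ are known, $\theta_s=\gamma_t=0$, $\eta_{st}=W_s\mathbf 1\{t>t^*\}$ and $\alpha_{st}=\alpha_s$. The treated $\xi_s$ have law $H$, and those of the controls are iid and independent of them. The only unknown is $\ba=(\alpha_1,\dots,\alpha_{N_1})\in\R^{N_1}$.

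\begin{proposition}\label{prop_minimax}
\leavevmode
\begin{enumerate}
\item[(i)] There are $H^\circ\in\mathcal H$ with $\ell(H^\circ)=\ell^\circ$ and $M<\infty$ such that any confidence set that is valid at each $\ba$ in $\mathcal P(H^\circ)$ satisfies
\[
\sup_{\ba}\ \limsup_{N_0\to\infty}\ \E_{\ba}\big[\min\{|C|,M\}\big]\ge\ell^\circ .
\]
\item[(ii)] There are confidence sets $C_\varepsilon$, $\varepsilon>0$, computed from $\hat\alpha$, $\hat F$, $\hat h$ and random numbers, with the following property. Whenever Assumption \ref{as_base} holds, $C_\varepsilon$ is valid and $\E[\,|C_\varepsilon|\mid\text{data}\,]\pto\ell_\varepsilon$. The constants $\ell_\varepsilon$ do not depend on $H$, and $\ell_\varepsilon\to\ell^\circ$ as $\varepsilon\to0$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{app_minimax}. \end{proof}

Thus $\ell^\circ$ is the minimax expected length, for every $F$. The truncation at $M$ shows that the lower bound is not driven by rare, very long sets. The sets $C_\varepsilon$ establish attainability, but are not meant for applied use. We turn next to a practical method.

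\section{A randomized interval}

\subsection{Construction and validity}

Let $U$ be uniform on $[0,1]$ and independent of everything else. Define
\begin{gather*}
p(\beta)=\frac{\beta_0}2+\sum_s\beta_s,\qquad
\Delta^\pm(\beta)=r^\pm(\beta)-\sum_sw_sq^\pm(\beta_s+\beta_0),\\
c^\pm(\beta,U)=r^\pm(\beta)\pm(2U-1)\Delta^\pm(\beta).
\end{gather*}
The critical value $c^\pm$ has mean $r^\pm$. Spreading it around this mean halves the cost of $\beta_0$.

\begin{lemma}\label{lem_rand}
If $p(\beta)\le\tau$ and $r^\pm(\beta)<\infty$, then $\Pp_H(\pm S>c^\pm(\beta,U))\le p(\beta)$ for every $H\in\mathcal H$.
\end{lemma}
\begin{proof}
Consider the upper sign, and drop it from the notation. The other case follows by replacing $(\xi,U)$ with $(-\xi,1-U)$. Write $\xi_s=q(V_s)$ with $V_s$ uniform, and set $y_s=q(\beta_s+\beta_0)$. The variable
\[
T=\sum_sw_s(\xi_s-y_s)\mathbf 1\{\beta_s\le V_s\le\beta_s+\beta_0\}
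\]
is nonnegative with mean $\beta_0\Delta$. Outside an event of probability at most $\sum_s\beta_s$, we have $V_s\ge\beta_s$ for all $s$, and hence $S-\sum_sw_sy_s\le T$. Since $c=\sum_sw_sy_s+2U\Delta$, it remains to bound $\Pp(T>2U\Delta)$. This is zero if $\Delta=0$. Otherwise it is at most $\E[T]/(2\Delta)=\beta_0/2$.
\end{proof}

Let $\mathcal B=\{\bb:p(\beta^+)+p(\beta^-)\le\tau\}$. For $\bb\in\mathcal B$ with $L(\bb)<\infty$, the interval $[-c^-(\beta^-,U),c^+(\beta^+,U)]$ contains $S$ with probability at least $1-\tau$. It is nonempty, because $q^+(u)+q^-(u')\ge0$ when $u+u'<1$, and its expected length is $L(\bb)$. The best such length is
\begin{equation}\label{eq_r}
\ell^R=\inf\Big\{L(\bb):\ \sum_\pm\Big(\frac{\beta_0^\pm}{2}+\sum_s\beta_s^\pm\Big)\le\tau\Big\}.
\end{equation}
This differs from \eqref{eq_cb} only by the factor $1/2$.

\begin{algR}
\leavevmode
\begin{enumerate}
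\item Compute $\hat\alpha$, the scales $\hat h_s$ and the distribution $\hat F$.
\item Choose $\hat\bb\in\mathcal B$, either in advance or by minimizing $\hat L$ over $\mathcal B$.
\item Draw $U$ and report $\big[\hat\alpha-\hat c^+(\hat\beta^+,U),\ \hat\alpha+\hat c^-(\hat\beta^-,U)\big]$.
\end{enumerate}
\end{algR}

\begin{proposition}\label{prop_valid}
Suppose Assumption \ref{as_base} holds and the support of $F$ is an interval. If $\hat\bb\pto\bb$ for a nonrandom $\bb$ with $L(\bb)<\infty$, then the interval of Algorithm R is valid, and its expected length given the data converges in probability to $L(\bb)$. If $L$ has a unique minimizer on $\mathcal B$, this applies to any minimizer $\hat\bb$ of $\hat L$, and the limit is $\ell^R$.
\end{proposition}
\begin{proof} See Appendix \ref{app_valid}. \end{proof}

The choice $\beta^+=\beta^-=(\tau,0,\dots,0)$ requires no optimization. It replaces the expected shortfall at $\tau/2$ in Method 1 by the expected shortfall at $\tau$. We call the result the \emph{closed-form interval}.

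\begin{corollary}\label{cor_closed}
Suppose Assumption \ref{as_base} holds and the support of $F$ is an interval. The interval that uses the plug-in versions of
\[
c^\pm=\bar w\Big\{\ES^\pm(\tau)\pm(2U-1)\big[\ES^\pm(\tau)-q^\pm(\tau)\big]\Big\}
\]
is valid, even if $N_1$ varies arbitrarily with $N_0$.
\end{corollary}
\begin{proof} See Appendix \ref{app_valid}. \end{proof}

When $F$ is symmetric and $\beta^+=\beta^-$, the draw $U$ moves the center of the interval and leaves its limiting length unchanged.

\begin{remark}\label{rem_digits}
The draw $U$ should be made once, for example from a seed fixed in advance. If $H$ does not change with $N_0$ and the time effects are nonrandom, one may instead use the fractional part $U'$ of $N_0D_1$. For an integer $k\ne0$ and real $t$,
\[
\big|\E e^{2\pi ikU'+itS}\big|=\Big|\int e^{2\pi ikN_0h_1x}\,\E[e^{itS}\mid\xi_1=x]f(x)\,dx\Big|\to0
\]
by the Riemann--Lebesgue lemma. Hence $(U',S)$ converges in distribution to $(U,S)$, and the proof of validity in Appendix \ref{app_valid} still applies. The resulting interval is a function of the data alone, but this argument does not give validity uniformly in $H$.
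\end{remark}

\subsection{Optimality}

For $x^-\le x^+$, write $m^+=\Pp(\xi>x^+)$ and $m^-=\Pp(\xi<x^-)$.

\begin{assumption}\label{as_tail}
There are $x^-\le x^+$ and $b>0$ such that:
\begin{enumerate}
\item[(i)] $f$ is nondecreasing on $(-\infty,x^-)$, nonincreasing on $(x^+,\infty)$, and at least $b$ on $(x^-,x^+)$;
\item[(ii)] $2b\,\E(\xi-x^+)_+\le(m^+)^2$ and $2b\,\E(x^--\xi)_+\le(m^-)^2$;
\item[(iii)] $\Pp(\xi>x^+,f(\xi)\le b)>2\tau$ or $\Pp(\xi<x^-,f(\xi)\le b)>2\tau$.
\end{enumerate}
\end{assumption}

The assumption involves neither the dependence, nor $N_1$, nor the scales. It allows skewed and multimodal densities. If $f$ has monotone tails and unbounded support, and is bounded away from zero between the tails, then (i) and (ii) hold for small $b$, and (iii) holds for all small $\tau$. For a symmetric unimodal density one can take $x^\pm=0$ and $b=1/(4\E|\xi|)$. It is then enough that $f(q^+(2\tau))<b$, if $f$ is continuous. This holds for all $\tau\le0.10$ in the normal, logistic, Laplace and $t_3$ cases.

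\begin{proposition}\label{prop_opt}
We always have $\ell^\circ\le\ell^R$. Under Assumption \ref{as_tail},
\[
\ell^\circ=\ell^R
\]
for every $N_1$ and all $h_1,\dots,h_{N_1}>0$. If in addition $m^\pm>2\tau$ and $f$ is strictly monotone on each of the two tails within its support, then $L$ has a unique minimizer on $\mathcal B$. In that case, under Assumption \ref{as_base}, Algorithm R with $\hat\bb$ minimizing $\hat L$ is valid and attains the minimax length.
\end{proposition}
\begin{proof} See Appendix \ref{app_opt}. \end{proof}

\subsection{Comparison with existing methods}

For symmetric $F$ we drop the superscripts $\pm$. Method 2 of AF then has population length
\[
\ell^{M2}=\min\Big\{\ell^{M1},\ 2\sum_{j=1}^{N_1}w_{(j)}\,q\Big(\frac{j\tau}{2N_1}\Big)\Big\},\qquad w_{(1)}\ge\dots\ge w_{(N_1)}.
\]
Their Method 3 assumes that perfect positive dependence is the worst case, and has length $\ell^{M3}=2\bar wq(\tau/2)$.

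\begin{proposition}\label{prop_compare}
Let $N_1\ge2$.
\begin{enumerate}
\item[(i)] If the support of $F$ is an interval on whose interior $f$ is bounded, continuous and positive, then $\ell^R<\ell^{CB}\le\ell^{M1}$.
\item[(ii)] If $f$ is symmetric and log-concave, the length of the closed-form interval satisfies
\[
2\bar w\,\ES(\tau)<\ell^{M2}\qquad\text{and}\qquad 2\bar w\,\ES(\tau)\le\Big(1+\frac{1-\log2}{\log(1/\tau)}\Big)\ell^{M3}.
\]
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{app_compare}. \end{proof}

At $\tau=0.05$, part (ii) says that dropping the dependence assumption of Method 3 costs at most $10.3\%$ in length.

\section{Numerical illustration}

Table \ref{tab} reports population half-lengths for homoskedastic Laplace errors, where $q(u)=-\log(2u)$ for $u\le1/2$. By convexity and symmetry, \eqref{eq_cb} and \eqref{eq_r} reduce to minimizations in one variable. The sharp quantile bounds shorten Method 1 by less than $2\%$, while the minimax interval shortens it by $11\%$ to $17\%$. The closed-form interval is within $1\%$ of the minimax length.

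\begin{table}[h]
\centering
\caption{Half-lengths of 95\% intervals, standard Laplace errors, $h_s=1$}\label{tab}
\begin{tabular}{llcccc}
\toprule
Interval & Dependence & $N_1=2$ & $3$ & $5$ & $10$\\
\midrule
AF Method 1 & unrestricted & 3.689 & 3.996 & 3.996 & 3.996\\
Convolution bound & unrestricted & 3.689 & 3.922 & 3.988 & 3.996\\
Closed-form interval & unrestricted & 3.303 & 3.303 & 3.303 & 3.303\\
Minimax interval & unrestricted & 3.280 & 3.300 & 3.303 & 3.303\\
\midrule
AF Method 2 & restricted & 3.342 & 3.497 & 3.648 & 3.788\\
AF Method 3 & restricted & 2.996 & 2.996 & 2.996 & 2.996\\
\bottomrule
\end{tabular}
\end{table}

With standard normal marginals and $h_s=1$, the closed-form 95\% interval is, in the limit,
\[
\hat\alpha-0.418\,(2U-1)\pm2.063 .
\]
Method 1 has half-length $2.241$ for $N_1=2$ and $2.338$ for $N_1\ge3$, and Method 3 has $1.960$. With $t_3$ marginals and $N_1\ge5$, the half-lengths are $5.04$ for Method 1, $3.87$ for the closed-form interval and $3.18$ for Method 3.

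\section{Conclusion}

Worst-case quantiles do not give the shortest valid intervals when the dependence among a few treated units is unknown. The minimax length is the oracle length at a least favorable distribution. Under a tail condition it equals \eqref{eq_r}, and a simple closed-form interval comes close to it in our examples. The price is that the reported interval depends on a random draw. We leave open how much of the gain is available to nonrandomized rules that are valid uniformly over $\mathcal H$, and whether $\ell^\circ$ has a simple formula without Assumption \ref{as_tail}.

\appendix
\section{Proofs of results in the main text}

\subsection{Lemmata}

Let $Q$ and $\hat Q$ be the quantile functions of $F$ and $\hat F$.

\begin{lemma}\label{lem_w1}
Under Assumption \ref{as_base}, $\int_0^1|\hat Q-Q|\pto0$.
\end{lemma}
\begin{proof}
Let $\tilde F$ and $\tilde Q$ be the empirical distribution and quantile functions of the true $\xi_s$, $s\in\mathcal I_0$. Then $\int_0^1|\tilde Q-Q|=\int_\R|\tilde F-F|$. The expected integral over $[-K,K]$ tends to zero by bounded convergence. The expected integral over the complement is at most $2\E(|\xi|-K)_+$, which is small for large $K$. Next, $\hat\xi_s=(h_s\xi_s-\bar W_0)/\hat h_s$, so
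\[
\int_0^1|\hat Q-\tilde Q|\le\frac1{N_0}\sum_{s\in\mathcal I_0}|\hat\xi_s-\xi_s|\le\max_s\Big|\frac{h_s}{\hat h_s}-1\Big|\cdot\frac1{N_0}\sum_{s\in\mathcal I_0}|\xi_s|+\frac{|\bar W_0|}{\min_s|\hat h_s|}\pto0.\qedhere
\]
\end{proof}

Let $\Psi$ be the set of compactly supported Lipschitz functions $\psi:\R\to[0,1]$, and let $\Lambda(\psi)=\min_{H\in\mathcal H}\E_H\psi(S)$. One may read $\psi(y)$ as the probability of covering $\alpha$ when the estimation error is $y$. Then $\int\psi$ is the expected length and $\Lambda(\psi)$ the worst-case coverage. For any Borel $\psi:\R\to[0,1]$,
\begin{equation}\label{eq_np}
\E_H\psi(S)\ge1-\tau\quad\Longrightarrow\quad\ell(H)\le\int\psi .
\end{equation}
This is the Neyman--Pearson lemma. The optimal test needs no randomization, because the singular part of the law of $S$ is covered at no cost and Lebesgue measure has no atoms.

\begin{lemma}\label{lem_dual}
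We have $\ell^\circ=\inf\{\int\psi:\psi\in\Psi,\ \Lambda(\psi)>1-\tau\}$. Moreover, there are $H^\circ\in\mathcal H$ with $\ell(H^\circ)=\ell^\circ$ and $\lambda\in(0,\infty)$ such that, for all Borel sets $A$,
\begin{equation}\label{eq_lfd}
|A|+\lambda\,\Pp_{H^\circ}(S\notin A)\ge\ell^\circ+\lambda\tau .
\end{equation}
\end{lemma}
\begin{proof}
Call the infimum $\ell'$. It is finite because $\E_H|S|\le\bar w\E|\xi|$. By \eqref{eq_np}, $\ell'\ge\ell^\circ$. Also $\ell^\circ>0$, since $S$ has a density when all the $\xi_s$ are equal.

For $l\ge0$, let $\Gamma_H(l)$ be the supremum of $\E_H\psi(S)$ over Borel $\psi:\R\to[0,1]$ with $\int\psi\le l$. For $l>0$ the supremum can be restricted to $\Psi$. To see this, approximate $\psi$ in $L^1$ of the sum of Lebesgue measure and the law of $S$, and rescale.

No $\psi\in\Psi$ with $\int\psi\le\ell'$ has $\Lambda(\psi)>1-\tau$, since a slightly smaller multiple of it would contradict the definition of $\ell'$. The set $\mathcal H$ is convex and weakly compact. The function $\E_H\psi(S)$ is affine and continuous in each argument, with the supremum norm on $\Psi$. The minimax theorem of Sion (1958) therefore gives $H^\circ$ with $\Gamma_{H^\circ}(\ell')\le1-\tau$.

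The function $\Gamma_{H^\circ}$ is concave and tends to one, so it has a positive supergradient $1/\lambda$ at $\ell'$. Hence $\Pp_{H^\circ}(S\in A)\le1-\tau+(|A|-\ell')/\lambda$ for all $A$. It follows that $\ell(H^\circ)\ge\ell'$. So $\ell(H^\circ)=\ell^\circ=\ell'$, and \eqref{eq_lfd} holds.
\end{proof}

\subsection{Proof of Proposition \ref{prop_minimax}}\label{app_minimax}

\emph{Part (i).} We use the averaging argument of the Hunt--Stein theorem. Take $H^\circ$ and $\lambda$ from Lemma \ref{lem_dual} and set $M=\ell^\circ+\lambda\tau$. Inequality \eqref{eq_lfd} remains true with $\min\{|A|,M\}$ in place of $|A|$.

In $\mathcal P(H^\circ)$ the data on the treated units reduce to $x=\ba+W$, where $W=(W_1,\dots,W_{N_1})$. Condition on the controls and the random numbers, which are independent of $W$ and have a law free of $\ba$. Write $C=C(x)$ and
\[
J(\ba,x)=\min\{|C(x)|,M\}+\lambda\mathbf 1\{\alpha\notin C(x)\}\in[0,M+\lambda].
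\]
The average of the coordinates of $x-W$ is $\bar x-S$. Applying \eqref{eq_lfd} to $A=\bar x-C(x)$ gives $\E J(x-W,x)\ge M$ for every fixed $x$. For $K>K'>0$, a change of variables yields
\begin{align*}
\int_{[-K,K]^{N_1}}\E J(\ba,\ba+W)\,d\ba
&\ge\int_{[-K+K',K-K']^{N_1}}\E\big[J(x-W,x)\mathbf 1\{\|W\|_\infty\le K'\}\big]\,dx\\
&\ge(2K-2K')^{N_1}\big[M-(M+\lambda)\Pp(\|W\|_\infty>K')\big].
\end{align*}
The same bound holds unconditionally, for every $N_0$. Divide by $(2K)^{N_1}$, apply the reverse Fatou lemma as $N_0\to\infty$, and let $K\to\infty$ and then $K'\to\infty$. This gives $\sup_{\ba}\limsup\E_{\ba}J\ge M$. By validity, the second term of $J$ contributes at most $\lambda\tau$, which proves (i).

\emph{Part (ii).} Let $\psi_1,\psi_2,\dots$ enumerate the piecewise linear members of $\Psi$ with finitely many knots and with rational knots and values. Put $l_j=\int\psi_j$. Every $\psi\in\Psi$ is a uniform limit of such functions with supports in a common compact set. By Lemma \ref{lem_dual}, then, $\ell^\circ=\inf\{l_j:\Lambda(\psi_j)>1-\tau\}$. Define probabilities
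\[
\omega_j\propto2^{-j}e^{-l_j/\varepsilon}\big(\Lambda(\psi_j)-1+\tau\big)_+ ,
\]
and their plug-in versions $\hat\omega_j$. In both cases some weight is positive. Draw $j$ with probabilities $\hat\omega_j$, draw $U$, and report
\[
C_\varepsilon=\{a:\psi_j(\hat\alpha-a)>U\}.
\]

Every joint law with marginals $F$, or $\hat F$, is the image of a copula under $Q$, or $\hat Q$. Therefore, by Lemma \ref{lem_w1},
\[
|\hat\Lambda(\psi_j)-\Lambda(\psi_j)|\le\mathrm{Lip}(\psi_j)\sum_s\int_0^1|\hat w_s\hat Q-w_sQ|\pto0 .
\]
Since $(1+l)e^{-l/\varepsilon}$ is bounded, dominated convergence gives $\sum_j(1+l_j)|\hat\omega_j-\omega_j|\pto0$. By \eqref{eq_did}, the coverage probability given the data is
\[
\sum_j\hat\omega_j\psi_j(S-\bar W_0)=\sum_j\omega_j\psi_j(S)+o_p(1).
\]
The last sum has expectation at least $1-\tau$ for every $H$, because $\omega_j>0$ only if $\Lambda(\psi_j)>1-\tau$. So $C_\varepsilon$ is valid.

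The expected length given the data is $\sum_j\hat\omega_jl_j\pto\ell_\varepsilon:=\sum_j\omega_jl_j\ge\ell^\circ$. Given $\nu>0$, fix $k$ with $\Lambda(\psi_k)>1-\tau$ and $l_k<\ell^\circ+\nu$. Bounding the normalizing constant below by its $k$th term,
\[
\ell_\varepsilon\le\ell^\circ+2\nu+\frac{2^k}{\Lambda(\psi_k)-1+\tau}\ \sup_{l\ge\ell^\circ+2\nu}l\,e^{-(l-\ell^\circ-\nu)/\varepsilon}.
\]
The last term vanishes as $\varepsilon\to0$. \qed

\subsection{Proofs of Proposition \ref{prop_valid} and Corollary \ref{cor_closed}}\label{app_valid}

We treat the upper tail and drop the sign. The lower tail is identical. The function $q$ is strictly decreasing because $F$ is continuous. It is continuous from $[0,1)$ to $(-\infty,\infty]$ because the support is an interval.

\emph{Convergence of the critical values.} We have $\hat w_s\pto w_s$ and $\int|\hat q-q|\pto0$. If $q(0)<\infty$, the formula for $\hat\xi_s$ in Lemma \ref{lem_w1} also gives $\hat q(0)=\max_{s\in\mathcal I_0}\hat\xi_s\le q(0)+o_p(1)$. By continuous mapping, it suffices to consider nonrandom sequences with these three properties.

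Monotonicity then gives $\hat q(u')\to q(u)$ whenever $u'\to u\in[0,1)$. Let $\beta'\to\beta$. We claim that $\int_0^1\hat q(\beta'_s+\beta'_0u)\,du$ converges to its population value at $\beta$. If $\beta_0>0$, this follows from $L^1$ convergence. If $\beta_0=0$, the integral lies between $\hat q(\beta_s'+\beta_0')$ and $\hat q(\beta_s')$, and both tend to $q(\beta_s)$.

So $\hat r(\beta')\to r(\beta)$, and also $\hat\Delta(\beta')\to\Delta(\beta)$ if $r(\beta)<\infty$. In particular $\hat L(\bb')\to L(\bb)$ whenever $\bb'\to\bb$ in the compact set $\mathcal B$, so every limit point of minimizers of $\hat L$ minimizes $L$. This proves the claims about $\hat\bb$ and the length. It also shows that $\hat c(\hat\beta,U)-c(\beta,U)\pto0$.

\emph{Coverage.} By \eqref{eq_did}, for every $\nu>0$,
\[
\Pp\big(\hat\alpha-\alpha>\hat c(\hat\beta,U)\big)\le\Pp\big(S>c(\beta,U)-\nu\big)+o(1).
\]
If $\Delta>0$, then $c$ is independent of $S$ with density at most $1/(2\Delta)$. By Lemma \ref{lem_rand}, the probability on the right is at most $p(\beta)+\nu/(2\Delta)$. If $\Delta=0$, then $\beta_0=0$, and the probability is at most $\sum_s\Pp(\xi>q(\beta_s)-\nu/\bar w)$. Both bounds are free of $H$ and tend to $p(\beta)$ as $\nu\to0$. Adding the two tails proves validity.

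\emph{The corollary.} Divide $S$, $\bar W_0$ and the critical values by $\bar w\ge\underline h$. For any sequence $N_1$, we have $\sum_s\hat w_s/\bar w\pto1$ and $\bar W_0/\bar w\pto0$. The ratios $c/\bar w$ and $\Delta/\bar w>0$ depend on neither $N_1$ nor the scales. The coverage argument for $\Delta>0$ therefore applies unchanged. \qed

\subsection{Proof of Proposition \ref{prop_opt}}\label{app_opt}

For $\bb\in\mathcal B$ with $L(\bb)<\infty$, the function $\psi(y)=\Pp(-c^-(\beta^-,U)\le y\le c^+(\beta^+,U))$ has integral $L(\bb)$. Lemma \ref{lem_rand} and \eqref{eq_np} give $\ell^\circ\le\ell^R$.

Now let Assumption \ref{as_tail} hold. We will find $\kappa>0$ such that
\begin{equation}\label{eq_goal}
\int\psi+\kappa\big(1-\Lambda(\psi)\big)\ge\ell^R+\kappa\tau\qquad\text{for all }\psi\in\Psi .
\end{equation}
By Lemma \ref{lem_dual}, this implies $\ell^\circ\ge\ell^R$.

\medskip\noindent\emph{Step 1: the multiplier.} By Assumption \ref{as_tail}(i), the support of $F$ is an interval containing $[x^-,x^+]$. Moreover, $q^\pm$ is convex on $[0,m^\pm]$ and $q^\pm(m^\pm)=\pm x^\pm$, where $q^\pm(1)$ is defined by continuity. Let $\mathcal K^\pm=\{\beta\ge0:\beta_0+\sum_s\beta_s\le m^\pm\}$ and, for $t>0$,
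\[
v(t)=\inf\{L(\bb):\ \beta^\pm\in\mathcal K^\pm,\ p(\beta^+)+p(\beta^-)\le t\}.
\]
This function is finite and convex, and $v(\tau)\ge\ell^R$. Let $-\kappa$ be a subgradient of $v$ at $\tau$.

By symmetry, suppose that Assumption \ref{as_tail}(iii) holds for the upper tail. For small $\nu>0$ we have $2\tau+2\nu\le m^+$, and $q^+$ decreases at rate at least $1/b$ on $[0,2\tau+2\nu]$. Take any $\bb$ feasible for $v(\tau)$ with $L(\bb)<\infty$, and raise $\beta_0^+$ by $2\nu$. The result is feasible for $v(\tau+\nu)$, and $L$ falls by at least $\bar w\nu/b$. Thus $v(\tau)-\kappa\nu\le v(\tau+\nu)\le v(\tau)-\bar w\nu/b$, so
\begin{equation}\label{eq_kappa}
\kappa\ge\bar w/b .
\end{equation}

Define
\[
a^\pm=\inf_{\beta\in\mathcal K^\pm}\{r^\pm(\beta)\mp\bar wx^\pm+\kappa p(\beta)\}\ge0 .
\]
The subgradient inequality gives
\begin{equation}\label{eq_sum}
a^++a^-+\bar w(x^+-x^-)\ge v(\tau)+\kappa\tau\ge\ell^R+\kappa\tau .
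\end{equation}
We also have
\begin{equation}\label{eq_room}
a^\pm\le\kappa m^\pm .
\end{equation}
Indeed, if $m^+=0$ then $a^+=0$. Otherwise take $\beta=(m^+,0,\dots,0)$, and use Assumption \ref{as_tail}(ii) and \eqref{eq_kappa} to get
\[
a^+\le\frac{\bar w\,\E(\xi-x^+)_+}{m^+}+\frac{\kappa m^+}2\le\frac{\bar wm^+}{2b}+\frac{\kappa m^+}2\le\kappa m^+ .
\]
The lower tail is the same.

\medskip\noindent\emph{Step 2: a fictitious unit.} Suppose $m=m^+>0$ and write $a=a^+$. Let $\mu_s$ be the law of $w_s(\xi-x^+)$ given $\xi>x^+$. It has a nonincreasing density on $[0,\infty)$, and its $(1-u)$-quantile is $w_s(q^+(mu)-x^+)$.

Apply the BLLW proposition to $\mu_1,\dots,\mu_{N_1}$ and one more distribution, the uniform on $[0,\kappa m]$. Put $\beta_i=m\rho_i$ for $0\le i\le N_1$, so that $\beta\in\mathcal K^+$. The first $N_1$ terms of the objective add up to $r^+(\beta)-\bar wx^+$. The last term is
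\[
\kappa m\Big(1-\rho_{N_1+1}-\frac{\rho_0}2\Big)=\kappa\Big(\frac{\beta_0}2+\sum_s\beta_s\Big)=\kappa p(\beta).
\]
The infimum is therefore at least $a$. So there are $X_s\sim\mu_s$ and $V$ uniform on $[0,\kappa m]$ with
\begin{equation}\label{eq_couple}
\sum_sX_s\ge a-V\quad\text{almost surely}.
\end{equation}

\medskip\noindent\emph{Step 3: rearrangement.} Fix $\psi\in\Psi$ and let $\psi_+(z)=\psi(\bar wx^++z)$ for $z\ge0$. Let $e^+$ be the maximum of $\E[1-\psi_+(\sum_sX_s')]$ over all joint laws with $X_s'\sim\mu_s$. We claim that
\begin{equation}\label{eq_tail}
\kappa m\,e^+\ge a-\int_0^\infty\psi_+ .
\end{equation}
For nonincreasing $\psi_+$ this would follow directly from \eqref{eq_couple}. We reduce to that case by a level-set argument, as in the proof of the Pr\'ekopa--Leindler inequality by Brascamp and Lieb (1976).

The objective is bounded and continuous. By the duality theorem for marginal problems (Kellerer, 1984), $e^+$ is the infimum of $\sum_s\int\varphi_s\,d\mu_s$ over bounded Borel functions satisfying
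\begin{equation}\label{eq_cover}
\sum_s\varphi_s(z_s)\ge1-\psi_+\Big(\sum_sz_s\Big)\qquad\text{for all }z\in[0,\infty)^{N_1}.
\end{equation}
Fix such functions, and let $G_s$ be the distribution function of $\mu_s$. For $0<G_s(z)<1$, let $\varphi_s^*(z)$ be the $G_s(z)$-quantile of $\varphi_s(X_s)$. Then $\varphi_s^*(X_s)$ and $\varphi_s(X_s)$ have the same law. For $y>0$ let
\[
\psi^*(y)=\sup\big\{t:\ |\{z\ge0:\psi_+(z)\ge t\}|\ge y\big\}.
\]
This is the nonincreasing rearrangement of $\psi_+$. It takes values in $[0,1]$ and has the same integral.

Take $z$ with $0<G_s(z_s)<1$ for all $s$, and let $B_s=\{y\ge0:\varphi_s(y)\le\varphi_s^*(z_s)\}$. Then
\[
G_s(z_s)\le\mu_s(B_s)\le G_s(|B_s|),
\]
the second inequality because the density of $\mu_s$ is nonincreasing. As $G_s$ is strictly increasing on $[0,z_s]$, we get $|B_s|\ge z_s>0$. By the one-dimensional Brunn--Minkowski inequality, $B_1+\dots+B_{N_1}$ has inner measure at least $\sum_sz_s$. On this set, \eqref{eq_cover} gives $\psi_+\ge1-\sum_s\varphi_s^*(z_s)$. Hence
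\[
\sum_s\varphi_s^*(z_s)\ge1-\psi^*\Big(\sum_sz_s\Big).
\]
Evaluate this at the variables of Step 2. Using \eqref{eq_couple} and then \eqref{eq_room},
\[
\sum_s\int\varphi_s\,d\mu_s\ge\E\Big[1-\psi^*\Big(\sum_sX_s\Big)\Big]\ge\E\big[(1-\psi^*(a-V))\mathbf 1\{V<a\}\big]=\frac1{\kappa m}\int_0^a(1-\psi^*).
\]
This proves \eqref{eq_tail}. Applying Steps 2 and 3 to $-\xi$ gives the corresponding inequality for the lower tail. When $m^\pm=0$ the inequality is trivial, because $a^\pm=0$.

\medskip\noindent\emph{Step 4: assembling a joint law.} Define $H$ as a mixture. With probability $m^+$, let $\xi_s=x^++X_s'/w_s$, where $(X_s')$ attains $e^+$. With probability $m^-$, use the corresponding law in the lower tail. With the remaining probability, let all the $\xi_s$ equal a single draw from $F$ conditioned on $(x^-,x^+)$. All marginals equal $F$, so $H\in\mathcal H$.

By Assumption \ref{as_tail}(i) and \eqref{eq_kappa}, the middle component contributes to $\kappa\E_H[1-\psi(S)]$ the amount
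\[
\kappa\int_{x^-}^{x^+}(1-\psi(\bar wx))f(x)\,dx\ge\bar w(x^+-x^-)-\int_{\bar wx^-}^{\bar wx^+}\psi .
\]
Adding \eqref{eq_tail} for the two tails,
\[
\kappa\big(1-\Lambda(\psi)\big)\ge\kappa\E_H[1-\psi(S)]\ge a^++a^-+\bar w(x^+-x^-)-\int\psi .
\]
Together with \eqref{eq_sum}, this proves \eqref{eq_goal}.

\medskip\noindent\emph{Uniqueness.} Under the additional conditions, $q^\pm$ is strictly convex on $(0,2\tau]$. For two distinct points of $\mathcal B$, some argument $\beta_s^\pm+\beta_0^\pm u$ differs between them for all but at most one $u$. So $L$ is strictly convex where it is finite. It is also lower semicontinuous on the compact set $\mathcal B$, and hence has exactly one minimizer. The last claim follows from Proposition \ref{prop_valid}. \qed

\subsection{Proof of Proposition \ref{prop_compare}}\label{app_compare}

\emph{Part (i).} By lower semicontinuity, some $\bb$ attains \eqref{eq_cb}. It is nonzero because $q^\pm$ is strictly decreasing. If $\beta_0^+$ or $\beta_0^-$ is positive, doubling both gives a point of $\mathcal B$ with strictly smaller $L$.

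Otherwise, say $\beta_j^+>0$ for some $j\ge1$. Replace $\beta_j^+$ by $\beta_j^+-\nu$ and $\beta_0^+=0$ by $2\nu$, which leaves $p(\beta^+)$ unchanged. The $j$th term of $r^+$ now averages $q^+$ over $[\beta_j^+-\nu,\beta_j^+ +\nu]$. It changes by $o(\nu)$, because $q^+$ is differentiable at $\beta_j^+$. Each other term falls by at least $w_s\nu/\sup f$. Since $N_1\ge2$, $L$ falls for small $\nu$.

\emph{Part (ii).} A log-concave density has a log-concave survival function. Hence $g(y)=q(\tau e^{-y}/2)$ is concave and strictly increasing. We have $\ES(\tau)=\E g(Y)$, where $Y+\log2$ is standard exponential. Also $g(\log\tau)=q(1/2)=0$. By Jensen's inequality and concavity,
\[
\ES(\tau)\le g(1-\log2)\le g(0)+(1-\log2)\frac{g(0)}{\log(1/\tau)}.
\]
Since $g(0)=q(\tau/2)$, this is the second claim.

For the first, let $k$ be the affine function that agrees with $g$ at $0$ and $\log2$. It is strictly increasing, and $g\le k$ outside $(0,\log2)$. The variable $Y$ has median zero, with $\E[Y\mid Y>0]=1$ and $\E[Y\mid Y<0]=1-2\log2<0$. As $1-\log2<(\log2)/2$,
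\[
\ES(\tau)\le\frac{g(1)+g(1-2\log2)}2\le k(1-\log2)<k\Big(\frac{\log2}2\Big)=\frac{q(\tau/4)+q(\tau/2)}2=:\bar q .
\]
Now $\ES(\tau/2)>\ES(\tau)$ and $q(\tau/(2N_1))\ge\bar q$, so $\ell^{M1}>2\bar w\,\ES(\tau)$. Finally, $q$ is convex on $(0,1/2]$. Chebyshev's sum inequality, followed by Jensen's inequality for the terms $j<N_1$, gives
\[
\sum_{j=1}^{N_1}w_{(j)}\,q\Big(\frac{j\tau}{2N_1}\Big)\ge\frac{\bar w}{N_1}\sum_{j=1}^{N_1}q\Big(\frac{j\tau}{2N_1}\Big)\ge\bar w\,\frac{(N_1-1)q(\tau/4)+q(\tau/2)}{N_1}\ge\bar w\bar q .
\]
Hence $\ell^{M2}>2\bar w\,\ES(\tau)$. \qed

\end{document}
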